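# Maximum Entropy Martingales for non-Strictly-Convex Option Data at Several Maturities

Claude

*Autonomous unpublished manuscript*

**Abstract** We extend the maximum entropy theorem of Bose and Murray from one maturity to any finite number. The data are finitely many call quotes on one asset, exact or with bid–ask spreads, on a bounded or unbounded price domain. The unknown is the joint density of a martingale. No strictness is assumed, in strike or in maturity. For a given spot price, a test of quadratic cost decides whether a consistent density exists and finds all impossible price paths. Whenever a consistent density exists, so does a unique one of maximum entropy. It is bounded, Markov and of exponential form on the possible paths, and it comes from a differentiable finite-dimensional dual problem whose optimum is attained. On bounded domains we also find the worst-case order of the entropy error made by widening the quotes instead of removing the impossible paths.

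**Keywords** Financial mathematics, martingale density, maximum entropy method, domain reduction, Lagrangian duality.

**Mathematics Subject Classification** Primary 91G80, Secondary 90C25, 60G42

## 1 Introduction

Options on an asset trade at several maturities at once. A risk-neutral model inferred from their prices should therefore be a law on price paths, under which the price is a martingale.

Buchen and Kelly ([1], 1996) used the Maximum Entropy Principle (MEP) to select a density at one maturity. Borwein *et al.* ([2], 2003) justified the method for strictly convex data. Bose and Murray ([3], 2014) removed strictness: they characterized consistent data, found the impossible prices, and proved dual attainment on the remaining domain. Csiszár and Matúš ([4], 2012) dispense with constraint qualifications for general finite systems of moment constraints. The martingale condition is an infinite system, so these results do not cover it.

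For several maturities, Bertsimas and Bushueva ([5], 2006), Davis and Hobson ([6], 2007) and Cousot ([7], 2007) characterized the quotes matched by some martingale. That martingale may be forced to have atoms. Qin *et al.* ([8], 2026) construct marginal densities under a sufficient calendar condition.

Existing duality results assume some non-degeneracy. Frittelli ([9], 2000) obtains an exponential form when an equivalent martingale measure of finite entropy exists. The work closest to ours is that of De March and Henry-Labordère ([10], 2019), who calibrate by entropy one maturity at a time, assuming strict butterfly and calendar inequalities, and of Kay ([11], 2025), who minimizes mutual information and obtains coercivity from fully supported marginals. In continuous time, Chassagneux *et al.* ([12], 2026) prove dual attainment in the relative interior of the admissible prices.

Our purpose is to prove the theorems of [3] for several maturities, with no non-degeneracy assumption and with bid–ask spreads allowed. Two new effects occur. Transitions between possible prices can be impossible, and the existence of a density forces information to travel backwards in maturity. We work throughout with one asset, finitely many call quotes, zero interest rates and entropy relative to Lebesgue measure.

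Several ideas are borrowed. The plan of reducing the domain and then studying the dual along rays is from [3]. The upper envelope of later quotes appears in [5,6]. Slopes at the strikes are used as unknowns by Neri and Schneider ([13], 2011) and in [8]. Barriers at points where call functions touch are known for prescribed marginals; see Beiglböck and Juillet ([14], 2016) and Nutz *et al.* ([15], 2020). Kernels of the Legendre form in Lemma 4.1 occur in [11], and identity (5) is of the type used by Csiszár ([16], 1975).

Section 2 sets up the problem. Section 3 gives the consistency test and the reduced domain. Section 4 proves the main result, Theorem 4.1, and then treats an unquoted spot price. Section 5 measures the cost of avoiding the reduction on a bounded domain.

## 2 Consistent Market Data and Impossible Paths

### 2.1 Notation and Definitions

Let $I=]0,K[$ with $K\le\infty$, and label the maturities $1,\dots,n$. Except in Section 4.3, a spot price $s\in I$ is given. A **martingale density** is a probability density $q$ on $I^n$ under which $x_0:=s,x_1,\dots,x_n$ is a martingale. Its call functions
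$$C_t^q(k):=E_q(x_t-k)^+,\qquad k\in\mathbb R,$$
are convex, have slopes in $[-1,0]$, and are non-decreasing in $t$. For $t\ge1$ they are continuously differentiable, with derivative $-q(x_t>k)$.

Put $\chi_z(x,y):=(y-z)^+-(x-z)^+-\mathbf 1_{x>z}(y-x)$. This equals $(y-z)^+$ if $x\le z$ and $(z-y)^+$ if $x>z$. For a martingale density,
$$E_q\chi_z(x_t,x_{t+1})=C^q_{t+1}(z)-C^q_t(z).\tag{1}$$

The market data are $m$ quotes $a=(t_a,k_a,d_a)$, with maturity $t_a\in\{1,\dots,n\}$, strike $k_a\in I$ and price $d_a$. Each is a **bid** ($\iota_a=1$) or an **ask** ($\iota_a=-1$). An exact price is entered as both. Strikes may differ between maturities. Define
$$e_a(q):=\iota_a\big(C^q_{t_a}(k_a)-d_a\big).$$
A martingale density is **consistent** if $e(q)\ge0$ componentwise. The data are consistent if such a density exists.

Since first moments are finite, the entropy $h(q):=-\int q\ln q$ is well defined in $[-\infty,\infty[$. The problem is
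$$(P)\qquad\text{Maximize } h(q)\ \text{ over consistent martingale densities } q.$$
We write $\mathrm{KL}(q|p)=\int q\ln(q/p)$ and use Pinsker's inequality $\mathrm{KL}(q|p)\ge\frac12\|q-p\|_1^2$. A density is **carried by** a set if it vanishes almost everywhere outside it.

### 2.2 On Impossible Paths

A measurable subset of $I^n$ is **impossible** if every consistent density gives it mass zero. It is **the** set of impossible paths if it is maximal up to Lebesgue null sets.

*Example 2.1* Let $n=2$, $K=6$ and $s=3$. At maturity 2, the strikes $2,3,4$ have exact prices $\frac32,1,\frac12$. At maturity 1, the strikes $2,4$ have exact prices $d,\frac12$.

For a consistent density, $C_2$ equals $\ell(k)=(5-k)/2$ on $[2,4]$. The function $C_2-C_1\ge0$ vanishes at 4, so $C_1'(4)=-\frac12$ and $C_1\ge\ell$. Thus $C_1=\ell$ on $[2,4]$, and $d=\frac32$.

This value is consistent: take $x_1$ uniform on $[\frac12,\frac32]\cup[\frac92,\frac{11}2]$ and add an independent increment uniform on $[-\frac12,\frac12]$. The prices $]2,4[$ are impossible at the first maturity, although its own data are strictly convex.

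For $d=\frac75$ there is no consistent density. Yet each maturity separately satisfies the conditions of [3], and a martingale with atoms matches all five prices. Indeed, with probability $\frac{11}{20}$ let $x_1=\frac{14}{11}$ and $x_2\in\{1,4\}$, and otherwise let $x_1=x_2=\frac{46}9$.

## 3 Consistent Data, Feasibility and the Reduced Domain

### 3.1 A Finite Test

**Notation.** Bids with $d_a\le(s-k_a)^+$ hold automatically and are ignored by the test. The other bids are called *proper*. For the test we add two *boundary bids*, both equal to $(0,s,0)$. We also add the ask $(n,0,s)$ and, if $K<\infty$, the ask $(n,K,0)$.

**Definition 3.1** A *tangent system* assigns to each proper or boundary bid $a$ a line $\ell_a$ through $(k_a,d_a)$, subject to three conditions.

- (T1) The boundary bids have the lines $s-k$ and $0$. All other slopes lie in $]-1,0[$.
- (T2) If $b$ is an ask with $t_b\ge t_a$, then $\ell_a(k_b)\le d_b$. When equality holds for such an ask, we say that $a$ *touches* $b$.
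- (T3) Bids touching the same ask have the same line.

Only one candidate needs checking. For a proper bid $a$, let $b$ range over the asks with $t_b\ge t_a$, and put
$$\alpha_a:=\max_{k_b<k_a}\frac{d_b-d_a}{k_b-k_a},\qquad \beta_a:=\min\Big\{0,\ \min_{k_b>k_a}\frac{d_b-d_a}{k_b-k_a}\Big\}.$$
The ask $(n,0,s)$ gives $\alpha_a>-1$. Construct lines $\hat\ell_a$ as follows.

- (M1) Mark the boundary bids with their lines. Mark each proper bid having $\alpha_a=\beta_a$ with the line of that slope.
- (M2) Suppose a marked bid $a$ touches an ask $b$, and an unmarked bid $a'$ has $(k_{a'},d_{a'})=(k_b,d_b)$ and $t_{a'}\le t_b$. Mark $a'$ with the line of $a$. Repeat, in any order, while possible.
- (M3) Give each remaining bid the slope $(\alpha_{a'}+\beta_{a'})/2$, where $a'$ is an earliest unmarked bid with the same strike and price.

The data **pass the test** if $(\hat\ell_a)$ is a tangent system. This takes $O(m^2)$ operations, since in (M2) each bid and each ask need be processed only once.

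**Lemma 3.1** *If a tangent system $(\ell_a)$ exists, then the data pass the test and $\hat\ell_a=\ell_a$ for every marked bid. In the system $(\hat\ell_a)$, an unmarked bid touches only asks with its own strike.*

*Proof* The slope of $\ell_a$ lies in $[\alpha_a,\beta_a]$ for proper $a$, so the lines in (M1) are forced. In (M2), $a'$ touches $b$ whatever its slope. By (T3) and induction, those lines are forced too.

Let $a$ be unmarked, with $a'$ as in (M3). Then $\alpha_{a'}<\beta_{a'}$, and the slope of $\hat\ell_a$ lies in $]\alpha_{a'},\beta_{a'}[\ \subseteq\ ]\alpha_a,\beta_a[$. This gives (T1), and strict inequality in (T2) when $k_b\ne k_a$. When $k_b=k_a$, condition (T2) does not involve the slope.

For (T3), two marked bids inherit the condition from $(\ell_a)$. A marked and an unmarked bid cannot touch the same ask, by (M2). Two unmarked bids touching the same ask share its strike and price, so (M3) gives them the same line. □

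### 3.2 The Reduced Domain

Suppose the data pass the test. Let $L_t:=\max_{t_a\le t}\hat\ell_a$, so that $L_0(k)=(s-k)^+$. For $t\ge1$, let $U_t$ be the greatest convex function on $\mathbb R$ with slopes in $[-1,0]$ such that $U_t(k_b)\le d_b$ for all asks with $t_b\ge t$.

The epigraph of $U_t$ is the convex hull of these points $(k_b,d_b)$ plus the cone generated by $(-1,1)$ and $(1,0)$. So $U_t$ is piecewise linear, and each kink is at such an ask. Both $L_t$ and $U_t$ are non-decreasing in $t$. By (T2), $L_t\le U_t$, and the added asks give equality outside $I$.

**Definition 3.2** Put
$$F_t:=\{L_t=U_t\},\quad A_t:=\mathbb R\setminus F_t\quad(1\le t\le n),\qquad Z_t:=\{L_t=U_{t+1}\}\quad(0\le t<n).$$
The components of $\mathbb R\setminus Z_t$ are the *$t$-cells*. The *reduced domain* is
$$D:=\{x\in A_1\times\dots\times A_n:\ x_t,x_{t+1}\text{ lie in the same } t\text{-cell for }0\le t<n\}.$$

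Monotonicity gives $Z_t\subseteq F_{t+1}$, and $Z_t\subseteq F_t$ for $t\ge1$.

**Lemma 3.2**

(a) *For $t\ge1$, the components of $F_t$ are the non-empty contact intervals $\{U_t=\hat\ell_a\}$ with $t_a\le t$. Distinct lines have disjoint contact intervals. Each finite endpoint is the strike of an ask touched by $a$.*

(b) *Each $t$-cell $J$ has the same infimum and supremum as $J\cap A_{t+1}$. Also $s\notin Z_0$.*

*Proof* (a) A finite endpoint of a contact interval is a kink of $U_t$. So is a contact point of two distinct lines. Such a kink is at an ask touched by the bids concerned, and (T3) excludes the second case.

(b) By (a), $Z_t$ is a union of some of the finitely many components of $F_{t+1}$. This settles the finite ends of $J$. A component of $F_{t+1}$ that is unbounded above belongs to the line $0$, by (T1), and so lies in $Z_t$. This settles an infinite end. If $s\in Z_0$, both boundary lines would meet $U_1$ at $s$, contrary to (a). □

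**Theorem 3.1 (Necessary conditions)** *Consistent data pass the test, and every consistent density is carried by $D$.*

*Proof* Let $q$ be consistent and write $C_t=C_t^q$. Give each proper bid the slope $C'_{t_a}(k_a)$. It lies in $]-1,0[$ because $C_{t_a}(k_a)>(s-k_a)^+$. For every bid $a$ and ask $b$ with $t_a\le t_b$, we have $\ell_a\le C_{t_a}\le C_{t_b}$, which gives (T2). If $a$ touches $b$, then $\ell_a$ is the unique tangent to $C_{t_b}$ at $k_b$, which gives (T3). By Lemma 3.1 the data pass the test.

Clearly $C_t\le U_t$. Let $t_a\le t$. If $a$ is marked, then $\hat\ell_a=\ell_a\le C_t$. If $a$ is unmarked, its contact interval is bounded by (T1), and hence is contained in $\{k_a\}$ by Lemmas 3.1 and 3.2. There $C_t(k_a)\ge d_a$.

It follows that $C_t=L_t$ on $F_t$. Thus $C_t$ is affine on each component of $F_t$, and $x_t\in A_t$ almost surely. On $Z_t$ we have $L_t=C_t\le C_{t+1}\le U_{t+1}=L_t$. By (1), almost surely no point of the finite set $\partial Z_t$ lies strictly between $x_t$ and $x_{t+1}$. □

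**Theorem 3.2 (Sufficient conditions)** *Data that pass the test are consistent, and $I^n\setminus D$ is the set of impossible paths.*

The proof is given in Section 4.2.

*Remark 3.1* For $n=1$ and exact prices, (M1) marks the proper bids at which the butterfly price $\eta_i$ of [3] vanishes. Condition (T3) excludes the pattern $\eta_{i-1}=\eta_{i+1}=0<\eta_i$, as their condition $(C')$ does.

The duality argument needs a supply of marginals. Call probability measures $\mu_0=\delta_s,\mu_1,\dots,\mu_n$, with call functions $C_t$, a **trial sequence** if for each $t\ge1$ the measure $\mu_t$ has mean $s$ and compact support in $A_t$, and
$$C_{t-1}\le C_t,\qquad L_t\le C_t\le U_t.$$
These inequalities imply that all quotes are satisfied.

**Lemma 3.3** *Let the data pass the test, and let $0\le t<n$.*

(a) *For every trial sequence, $C_{t+1}-C_t$ has compact support in $\mathbb R\setminus Z_t$.*

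(b) *If $k\notin Z_t$, some trial sequence has $C_t(k)<C_{t+1}(k)$.*

(c) *Each non-empty open subset of $A_{t+1}$ has positive $\mu_{t+1}$-mass for some trial sequence.*

*Proof* (a) The difference is non-negative and vanishes on $Z_t$. It is affine near each component of $Z_t$, so it vanishes nearby. It also vanishes for large $k$.

(b) Choose $v$ with $L_t(k)<v<U_{t+1}(k)$. Consider the slopes in $[-1,0]$ for which the line through $(k,v)$ lies strictly below $U_{t+1}$ everywhere. This set contains every subgradient of $U_{t+1}$ at $k$. It is relatively open, since only the kinks need checking. So there are two such lines $\ell',\ell''$ with distinct negative slopes.

Put $\tilde L_j=L_j$ for $j\le t$, and $\tilde L_j=\max(L_j,\ell',\ell'')$ for $j>t$. These functions are non-decreasing in $j$. They coincide with $L_0$ on $]-\infty,0]$ and for large arguments. For $j\ge1$ we have $\tilde L_j\le U_j$, and by Lemma 3.2(a) every kink of $\tilde L_j$ lies in $A_j$, where $\tilde L_j<U_j$.

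For $j\ge1$, let $C_j$ be the convolution of $\tilde L_j$ with the uniform density on $[-\delta,\delta]$. Then $C_j\ge\tilde L_j$, with equality except within $\delta$ of a kink. For small $\delta$, the measures $\mu_j=C_j''$ therefore form a trial sequence with $C_t(k)<v\le C_{t+1}(k)$.

(c) For $k\in A_{t+1}$, choose $v>L_{t+1}(k)$ in (b). Then $\tilde L_{t+1}$ has a kink at $k$, so $\mu_{t+1}$ charges $[k-\delta,k+\delta]$. □

## 4 Duality without a Constraint Qualification

**Standing assumption in Sections 4.1 and 4.2:** the data pass the test. Consistency is not assumed.

### 4.1 The Dual Functional

Let $A\subseteq I$ be a finite union of disjoint open intervals. A continuous function $\phi$ on $A$ has **logarithmic type** if, at each end of each interval, there is an integer $N\ge0$ with
$$\phi(y)=N\ln|y-z|+O(1)\ \text{ at a finite end } z,\qquad \phi(y)=N\ln y+O(1)\ \text{ at }\infty.$$

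**Lemma 4.1** *Let $\phi$ have logarithmic type on $A\neq\emptyset$, and let $J=]z,z'[$ be the convex hull of $A$. Then*
$$V(x):=\inf_{\theta\in\mathbb R}\ \ln\int_Ae^{\phi(y)-\theta(y-x)}\,dy$$
*is smooth, concave and of logarithmic type on $J$. For $x\in J$, the function*
$$y\mapsto\exp\big(\phi(y)-V(x)-V'(x)(y-x)\big)$$
*is a probability density on $A$ with mean $x$. Moreover,*
$$\sup_{x,y\in J}\ -V'(x)(y-x)<\infty.\tag{2}$$

*Proof* Put $\Lambda(\theta)=\ln\int_Ae^{\phi(y)-\theta y}dy$. Its domain is $\mathbb R$ if $z'<\infty$, and $]0,\infty[$ otherwise. There it is smooth, with $\Lambda''>0$. Let $N,N'$ be the exponents at $z,z'$. Comparison with gamma integrals gives
$$\begin{aligned}
\Lambda(\theta)+\theta z&=-(N+1)\ln\theta+O(1)&&(\theta\to\infty),\\
\Lambda(\theta)+\theta z'&=-(N'+1)\ln|\theta|+O(1)&&(\theta\to-\infty,\ z'<\infty),\\
\Lambda(\theta)&=-(N'+1)\ln\theta+O(1)&&(\theta\downarrow0,\ z'=\infty).
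\end{aligned}$$
For $x\in J$, the function $\Lambda(\theta)+\theta x$ thus tends to infinity at both ends of the domain. Its minimizer $\theta(x)$ solves $-\Lambda'(\theta)=x$, which says that the tilted density has mean $x$. Hence $\theta(\cdot)$ is a decreasing diffeomorphism from $J$ onto the domain of $\Lambda$, and $V'=\theta(\cdot)$.

As $x\downarrow z$ we have $\theta(x)\to\infty$, so
$$V(x)=\inf_{\theta\ge1}\{\theta(x-z)-(N+1)\ln\theta\}+O(1)=(N+1)\ln(x-z)+O(1).$$
The other two expansions give the exponent $N'+1$ at $z'$ in the same way.

If $V'(x)\ge0$, concavity gives
$$-V'(x)(y-x)\le V'(x)(x-z)\le2\big[V(x)-V(\tfrac{x+z}2)\big].$$
The right side is bounded above because $V$ has logarithmic type. The case $V'(x)<0$ occurs only when $z'<\infty$, and is symmetric. □

For $\lambda\in\mathbb R^m$, indexed by the original quotes, define the bounded functions
$$u_t(y):=\sum_{t_a=t}\lambda_a\iota_a\big(s-d_a-\min(y,k_a)\big),\qquad y\in I.$$
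Every martingale density satisfies $E_q\sum_tu_t(x_t)=\langle\lambda,e(q)\rangle$. Put $V_n=0$. For $t=n-1,\dots,0$ and $x$ in a $t$-cell $J$, put
$$V_t(x):=\inf_\theta\ \ln\int_{J\cap A_{t+1}}\exp\big(u_{t+1}(y)+V_{t+1}(y)-\theta(y-x)\big)\,dy.\tag{3}$$
Logarithmic type survives restriction to subintervals and addition of a bounded continuous function. By Lemma 3.2(b), Lemma 4.1 therefore applies at every step.

The **dual functional** is $Q(\lambda):=V_0(s)$. The product of the transition densities from Lemma 4.1 is
$$p_\lambda(x)=\mathbf 1_D(x)\exp\Big(\sum_{t=1}^nu_t(x_t)-\sum_{t=0}^{n-1}V_t'(x_t)(x_{t+1}-x_t)-Q(\lambda)\Big).\tag{4}$$
This is a Markov martingale density. It is positive on $D$, and bounded by (2).

**Lemma 4.2** *For every martingale density $q$ carried by $D$,*
$$h(q)+\langle\lambda,e(q)\rangle=Q(\lambda)-\mathrm{KL}(q|p_\lambda).\tag{5}$$
*The functional $Q$ is convex and continuously differentiable on $\mathbb R^m$, with $\nabla Q(\lambda)=e(p_\lambda)$.*

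*Proof* Under $q$, each term $-V_t'(x_t)(x_{t+1}-x_t)$ is bounded above and has conditional mean zero. So it is integrable with mean zero. Hence $E_q\ln p_\lambda=\langle\lambda,e(q)\rangle-Q(\lambda)$, which gives (5). In particular $h(p_\lambda)$ is finite.

Taking $q=p_{\lambda'}$ in (5) yields
$$Q(\lambda)-Q(\lambda')-\langle\lambda-\lambda',e(p_{\lambda'})\rangle=\mathrm{KL}(p_{\lambda'}|p_\lambda)\ge0.$$
Thus $Q$ is convex, with subgradient $e(p_\lambda)$. Interchange $\lambda$ and $\lambda'$, add, and use Pinsker's inequality:
$$\|p_\lambda-p_{\lambda'}\|_1^2\le\langle\lambda-\lambda',e(p_\lambda)-e(p_{\lambda'})\rangle.\tag{6}$$
The components of $e$ are expectations of bounded functions, so $e(p_\lambda)$ is continuous in $\lambda$. A convex function with a continuous selection of subgradients is continuously differentiable. □

### 4.2 Dual Attainment

**Lemma 4.3** *Suppose $\lambda\ge0$ and $\sup_{r>0}Q(r\lambda)<\infty$. Then $\langle\lambda,e(q)\rangle=0$ for every martingale density $q$ carried by $D$.*

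*Proof* Let $V_t^r$ denote the functions (3) for the multiplier $r\lambda$. Induction gives $|V_t^r-V_t^0|\le r\sum_j\|u_j\|_\infty$. Along some sequence $r\to\infty$, the concave functions $V_t^r/r$ therefore converge locally uniformly on each cell to concave functions $W_t$. We have $W_n=0$ and $W_0(s)\le0$.

If $[x-\delta,x+\delta]\subset A_{t+1}$, Jensen's inequality in (3) gives
$$V_t^r(x)\ge\ln(2\delta)+\frac1{2\delta}\int_{x-\delta}^{x+\delta}\big(ru_{t+1}+V_{t+1}^r\big)\,dy.$$
Divide by $r$, let $r\to\infty$, and then let $\delta\to0$. This shows that
$$W_t\ge u_{t+1}+W_{t+1}\quad\text{on }A_{t+1}.\tag{7}$$

Take any trial sequence. By Lemma 3.3(a), two integrations by parts produce no boundary terms, and
$$\int W_t\,d(\mu_t-\mu_{t+1})=\int(C_{t+1}-C_t)\,d(-W_t''),$$
where $-W_t''$ is a non-negative measure on the $t$-cells. Telescoping gives
$$W_0(s)=\sum_{t=0}^{n-1}\Big[\int(C_{t+1}-C_t)\,d(-W_t'')+\int(W_t-u_{t+1}-W_{t+1})\,d\mu_{t+1}+\int u_{t+1}\,d\mu_{t+1}\Big].$$
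All these integrals are non-negative. For the last one, this is because $\lambda\ge0$ and trial sequences satisfy the quotes. So they all vanish, and $W_0(s)=0$.

This holds for every trial sequence. By Lemma 3.3(b), $W_t$ is affine on each $t$-cell. By Lemma 3.3(c) and continuity, equality holds in (7). Consequently, for $x\in D$,
$$\sum_{t=1}^nu_t(x_t)=\sum_{t=0}^{n-1}\big[W_t(x_{t+1})-W_t(x_t)\big]=\sum_{t=0}^{n-1}W_t'(x_t)(x_{t+1}-x_t).$$
Each $W_t'$ takes finitely many values, so the right side has mean zero under $q$. □

We use the following result of Rockafellar ([17, Theorem 27.3], 1970). A closed proper convex function attains its infimum over a non-empty polyhedron if it is constant in every direction of recession that it shares with the polyhedron.

**Theorem 4.1** *Let $n\ge1$, $K\le\infty$ and $s\in I$. Suppose that finitely many bids and asks on calls pass the test. Then $Q$ attains its minimum over $\lambda\ge0$ at some $\bar\lambda$, and*
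$$\max_{q\text{ consistent}}h(q)=\min_{\lambda\ge0}Q(\lambda)\in\mathbb R.$$
*The unique solution of $(P)$ is the density $p_{\bar\lambda}$ of (4). It is bounded, Markov, and positive exactly on $D$.*

*Proof* A common direction of recession of $Q$ and the orthant satisfies the hypothesis of Lemma 4.3. By (5), $Q(\lambda)$ is the maximum of $h(q)+\langle\lambda,e(q)\rangle$ over martingale densities carried by $D$. So $Q$ is constant in that direction, and a minimizer $\bar\lambda$ exists.

The first order conditions are $e(p_{\bar\lambda})\ge0$ and $\langle\bar\lambda,e(p_{\bar\lambda})\rangle=0$. Thus $p_{\bar\lambda}$ is consistent and $h(p_{\bar\lambda})=Q(\bar\lambda)$. Any consistent $q$ is carried by $D$, by Theorem 3.1. Hence (5) gives
$$h(q)\le h(p_{\bar\lambda})-\mathrm{KL}(q|p_{\bar\lambda}),$$
which proves optimality and uniqueness. □

*Proof of Theorem 3.2* The density $p_{\bar\lambda}$ is consistent and positive on $D$. By Theorem 3.1, the complement of $D$ is impossible. □

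### 4.3 An Unquoted Spot Price

In [3] the mean is left free when the lowest strike is positive. The next result includes that case.

**Theorem 4.2** *Suppose there is at least one ask, and the set $S$ of spots for which the data are consistent is non-empty. Among consistent densities with any spot, exactly one has maximal entropy. It is the density of Theorem 4.1 for its own spot, and every consistent density is absolutely continuous with respect to it.*

*Proof* Mixing densities shows that $S$ is an interval. If it is a point, apply Theorem 4.1. Otherwise fix an interior point $s$ and form $D$, $u_t$ and $V_t$ for it. Any consistent density can be mixed with another to give spot $s$, so it is carried by $D$. In particular, all interior spots have the same reduced domain up to null sets.

Put $\tau=\sum_a\iota_a\lambda_a$. For a martingale density with any spot, $\langle\lambda,e(q)\rangle=E_q[\sum_tu_t(x_t)+\tau(x_1-s)]$. Define
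$$\tilde Q(\lambda):=\ln\int_{A_1}e^{u_1(y)+V_1(y)+\tau(y-s)}\,dy.$$
By logarithmic type, its domain is $\mathbb R^m$ if $A_1$ is bounded, and the non-empty open half-space $\{\tau<0\}$ otherwise. It is lower semicontinuous by Fatou's lemma.

On this domain, define $\tilde p_\lambda$ by (4), with $V_0'(s)$ and $Q$ replaced by $-\tau$ and $\tilde Q$. Then (5) and (6) hold for these objects, with $q$ of any spot. The spot of $\tilde p_\lambda$ is continuous in $\lambda$ by dominated convergence. As in Lemma 4.2, $\tilde Q$ is therefore convex and differentiable on its domain, with gradient $e(\tilde p_\lambda)$.

By (5), $\tilde Q$ dominates the dual functional of each interior spot. A direction of recession $\lambda\ge0$ of $\tilde Q$ is thus one for each of these functionals. Lemma 4.3 gives $\langle\lambda,e(q)\rangle=0$ for martingale densities carried by $D$ with interior spot, and mixing extends this to every spot.

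So $\tilde Q$ is constant on the intersection of its domain with any line parallel to $\lambda$. This intersection is open in the line, and closed by lower semicontinuity, so it is empty or the whole line. Rockafellar's theorem applies, and the proof ends as for Theorem 4.1. □

## 5 Widening the Quotes instead of Reducing the Domain

One might try to avoid the reduction by lowering every bid and raising every ask by a small $\varepsilon$. For consistent data with a given spot, let $p^\varepsilon$ be the resulting MEP density and $H(\varepsilon)$ its entropy.

On finite state spaces, Straszak and Vishnoi ([18], 2017) prove essentially square-root stability of maximum entropy distributions. Here the error is governed by the backward steps of (M2). This parallels the composition of error bounds along facial reduction steps in Lourenço ([19], 2021).

For each line, count how often (M2) lowers the earliest maturity of the bids marked with that line. The **depth** $\kappa$ of the data is the largest count, with the order of marking chosen to minimize it. Clearly $\kappa\le n-1$. Write $\ln_j$ and $\exp_j$ for $j$-fold iterates, and put
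$$\omega_0(\varepsilon):=\sqrt\varepsilon,\qquad\omega_j(\varepsilon):=1/\ln_j(1/\varepsilon)\quad(j\ge1).$$
Below, $M$ and $c$ are positive constants that depend only on the data and may change between occurrences.

**Theorem 5.1** *Let $K<\infty$, let the spot be given, and let the data be consistent with depth $\kappa$. For all small $\varepsilon>0$,*
$$H(\varepsilon)-H(0)+\|p^\varepsilon-p^0\|_1^2\le M\omega_\kappa(\varepsilon).$$

*Proof* Write $q=p^\varepsilon$ and $C_t=C_t^q$. Then $C_t\le U_t+\varepsilon$. Let $T_w\subset I^n$ be the set of paths with a coordinate within $w$ of a strike, including $0$ and $K$. Its volume is $O(w)$.

*Step 1: errors along a marked line.* Put $\delta(\ell,t)=\varepsilon+\max_{[0,K]}(\ell-C_t)^+$. This is non-increasing in $t$, and equals $\varepsilon$ for the boundary lines.

If (M1) marks a proper bid $a$ with $\ell$, the convex function $C_{t_a}-\ell$ is at least $-\varepsilon$ at $k_a$. It is at most $\varepsilon$ at a strike on either side. Its slope at $k_a$ is thus $O(\varepsilon)$, and $\delta(\ell,t_a)=O(\varepsilon)$.

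Suppose (M2) lowers the earliest maturity on $\ell$ from $t$ to $t'$, at the strike $k$. Put $\delta=\delta(\ell,t)$ and $g=C_t-\ell$. Then $g\ge-\delta$ on $[0,K]$ and $g(k)\le\delta$. For small $w$,
$$g'(k-w)\le2\delta/w,\qquad g'(k+w)\ge-2\delta/w,\qquad g'(k+w)-g'(k-w)\le q(T_w).$$
Hence $g(k\pm w)\le wq(T_w)+3\delta$. The convex function $C_{t'}-\ell\le g$ is at least $-\delta$ at $k$, so its slope there has modulus at most $q(T_w)+4\delta/w$.

Consequently there is a constant $c_0\ge1$ with the following property. For any small $w_1,\dots,w_\kappa$, define
$$\delta_0=c_0\varepsilon,\qquad\delta_j=c_0\big(q(T_{w_j})+\delta_{j-1}/w_j\big).\tag{8}$$
Then $\delta(\hat\ell_a,t_a)\le\delta_\kappa$ for every marked bid. Unmarked bids have contact only at their own strikes. So $|C_t-L_t|\le\delta_\kappa$ on $F_t$.

*Step 2: a penalty.* Define
$$f(x)=\sum_{t=1}^n\operatorname{dist}(x_t,A_t)+\sum_{t=0}^{n-1}\sum_{z\in\partial Z_t}\chi_z(x_t,x_{t+1}).$$
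The function $\operatorname{dist}(\cdot,A_t)$ is a sum of butterflies, a put and a call, each with its strikes in one component of $F_t$. Each has price zero under $L_t$. So Step 1 and (1) give $E_qf\le M\delta_\kappa$. Also $f=0$ on $D$. Off $D$, $f$ is at least the distance of some coordinate from some strike.

Take $\bar\lambda$, $u_t$ and $V_t$ from Theorem 4.1 for the original data. For large $\rho$, let $\theta_t(x)=V_t'(x)$ if $\operatorname{dist}(x,Z_t)\ge1/\rho$, and $\theta_t(x)=0$ otherwise. By (2), $|\theta_t|\le M\rho$. Comparing $y$ with its nearest point in the closed cell of $x$ gives
$$-\theta_t(x)(y-x)\le M+M\rho\sum_{z\in\partial Z_t}\chi_z(x,y).$$
For a large constant $c_1$, the function
$$\psi=\sum_tu_t(x_t)-\sum_t\theta_t(x_t)(x_{t+1}-x_t)-H(0)-c_1\rho f$$
therefore satisfies $\psi\le M-\rho f$. Since $e^\psi=p^0$ on $D\setminus T_{1/\rho}$, we get $\|e^\psi-p^0\|_1=O(1/\rho)$. Moreover $E_q\psi\ge-H(0)-R_\kappa\delta_\kappa$, where $R_\kappa=M\rho\ge\rho$ does not depend on the $w_j$.

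*Step 3: the widths.* For $j=\kappa,\dots,1$, put
$$w_j=\rho^{-1}e^{-\kappa c_0R_j},\qquad R_{j-1}=c_0R_j/w_j.$$
Let $\xi=\max_j\kappa c_0R_j\mathbf 1_{T_{w_j}}$, with $\xi=0$ if $\kappa=0$. Then $\int(e^\xi-1)=O(1/\rho)$, so $\|e^{\psi+\xi}-p^0\|_1=O(1/\rho)$. By (8),
$$R_\kappa\delta_\kappa=\sum_{j=1}^\kappa c_0R_j\,q(T_{w_j})+R_0\delta_0\le E_q\xi+c_0R_0\varepsilon.$$
Let $\tilde q$ be the normalization of $e^{\psi+\xi}$. Then $\|\tilde q-p^0\|_1=O(1/\rho)$, and
$$h(q)+\mathrm{KL}(q|\tilde q)=\ln\!\int e^{\psi+\xi}-E_q(\psi+\xi)\le H(0)+M/\rho+c_0R_0\varepsilon.$$
If $\kappa=0$, take $\rho=\varepsilon^{-1/2}$. Otherwise $R_0\le\exp_\kappa(M\rho)$, and we take $\rho=\ln_\kappa(\varepsilon^{-1/2})/M$. In both cases the last two terms are $O(\omega_\kappa(\varepsilon))$. Pinsker's inequality and $H(\varepsilon)\ge H(0)$ finish the proof. □

The entropy bound at the greatest depth cannot be improved.

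**Theorem 5.2** *For each $n\ge1$ there are consistent data with $K=n+6$ and $2n+1$ exact prices such that, for small $\varepsilon$ and $\omega=\omega_{n-1}(\varepsilon)$,*
$$H(\varepsilon)-H(0)\ge c\,\omega,\qquad\|p^\varepsilon-p^0\|_1\ge c\,\omega/\ln(1/\omega).$$

*Proof* *Step 1: the data.* Let $Y_t=[y_t^-,y_t^+]$, with $Y_1=[3,n+3]$. Obtain $Y_{t+1}$ from $Y_t$ by removing a unit interval on the left for odd $t$, and on the right for even $t$. Let $z_t$ be their common endpoint.

Run (3) down to $t=1$ with $u_t=0$ and $A_t=I\setminus Y_t$, taking the two components of $I\setminus Y_{t+1}$ as the $t$-cells. For small $w\ge0$, let $q_w$ have these transitions and the first marginal $e^{V_1-G_w}$ on $]0,3+w[\ \cup\ ]n+3,K[$. Here $G_w$ is the normalizing constant.

Since $V_1$ is continuous at 3, we have $G_w\ge G_0+cw$ and $\|q_w-q_0\|_1=O(w)$. As in Lemma 4.2,
$$h(q)=G_w-\mathrm{KL}(q|q_w)\tag{9}$$
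for martingale densities, of any spot, carried by $\{q_w>0\}$.

Take the spot and the prices from $q_0$. Quote the strikes $y_t^\pm$ at maturity $t$, and also the midpoint of $Y_n$ at maturity $n$. All these quotes are collinear. Rule (M1) marks the midpoint, and (M2) carries its line back through $z_{n-1},\dots,z_1$. Thus $D\subseteq\{q_0>0\}$, and (9) gives $H(0)=G_0$.

Define the linear functionals
$$\pi_t(q)=\frac{C_t^q(y_t^-)-C_t^q(y_t^+)}{y_t^+-y_t^-},\qquad\gamma_t=\pi_t-\pi_{t+1}.$$
Suppose that under a martingale density no step $x_t\to x_{t+1}$ crosses $z_t$, and every $\gamma_t$ vanishes. By (1), its $2n$ endpoint prices are then collinear. Under $q_w$ there are no such crossings, $0\le\gamma_1\le Mw^2$, and the other $\gamma_t$ vanish.

*Step 2: corrections.* Fix small $w_1,\dots,w_{n-1}$. For odd $t<n$, define a martingale density $\nu_t$ with spot 2. All increments except $x_{t+1}-x_t$ are uniform on $[-\frac1{8n},\frac1{8n}]$ and independent of the past. Given the past, $x_{t+1}$ has the mixture of the uniform laws on $[\frac12,\frac32]$ and $[z_t-w_t,z_t]$ whose mean is $x_t$. For even $t$, use the mirror construction, with spot $K-2$ and the intervals $[K-\frac32,K-\frac12]$ and $[z_t,z_t+w_t]$.

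The jump to the short interval has probability at least $1/K$. A path making it lies on the far side of $Y_j$ at every time $j\ge t+2$. Other paths stay on their original side of $Y_1$. Hence no step $x_j\to x_{j+1}$ crosses $z_j$, and
$$(-1)^t\gamma_t(\nu_t)\ge c,\qquad0\le(-1)^t\gamma_{t+1}(\nu_t)\le w_t,\qquad\gamma_j(\nu_t)=0\ \text{ otherwise},$$
for the indices that occur. Also $\nu_t\le M/w_t$, so $h(\nu_t)\ge-\ln(M/w_t)$.

Solving successively for $m_1,m_2,\dots$, we can make every $\gamma_t$ vanish on $q_w+\sum m_t\nu_t$, with
$$0\le m_1\le Mw^2,\qquad0\le m_{t+1}\le Mw^2w_t.$$
Now put
$$q=(1+g(x_1))\,q_w+\sum_tm_t\nu_t.$$
Here $g$ vanishes on $Y_1$, and elsewhere is a linear combination of $1$, $x_1$ and $(x_1-y_1^\pm)^+$. Choose it so that these four functions have the same integrals under $q$ and $q_0$. Their Gram matrix for $q_w$ on $I\setminus Y_1$ is $e^{G_0-G_w}$ times a fixed invertible matrix, so $\|g\|_\infty=O(w)$. The term containing $g$ changes no $\gamma_t$.

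Thus $q$ is a martingale density matching the spot and all $2n$ endpoint prices. Its error at the midpoint is $\frac12E_q\operatorname{dist}(x_n,\mathbb R\setminus Y_n)$. This is at most $w_{n-1}$ if $n\ge2$, and at most $Mw^2$ if $n=1$.

*Step 3: the entropy.* Concavity of $h$ and (9) give
$$h(q)\ge H(0)+cw-Mw^2-\sum_tm_t\ln(1/w_t).$$
For $n=1$, take $w$ to be a small multiple of $\sqrt\varepsilon$. For $n\ge2$, take
$$w=c_2\,\omega,\qquad w_1=e^{-c_2/w},\qquad w_{t+1}=e^{-1/w_t}.$$
Then $w_{n-1}=\varepsilon$, and the last sum is at most $Mc_2w+Mw^2$. A small constant $c_2$ gives the first assertion.

For the second, put $\varphi(v)=-v\ln v$ and $\Delta=\|p^\varepsilon-p^0\|_1$. Since $\varphi$ is subadditive and $p^0$ is bounded,
$$\varphi(p^\varepsilon)-\varphi(p^0)\le\varphi\big((p^\varepsilon-p^0)^+\big)+M(p^0-p^\varepsilon)^+.$$
Jensen's inequality gives $c\,\omega\le M\Delta\ln(M/\Delta)$, and the assertion follows. □

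## 6 Conclusions

For finitely many call quotes on one asset, the existence of a consistent martingale density is all that the MEP requires. Finite entropy, a unique bounded Markov solution and dual attainment on the reduced domain follow from it. Given the spot, consistency and the reduced domain are computed directly from the quotes.

The reduction matters more with several maturities than with one. On a bounded domain, widening the quotes by $\varepsilon$ changes the entropy by $O(\sqrt\varepsilon)$ for one maturity, but can change it by order $1/\ln(1/\varepsilon)$ for two.

We have not treated several assets or other reference measures. The exact $L^1$ rate, between the bounds of Theorems 5.1 and 5.2, is also left open.
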